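\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\cP}{\mathcal{P}}

\title{The Limits of Collective Representation in Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full Proportional Justified Representation (FPJR), due to Kalayci, Liu, and Kempe, promises $\ell$ winners to every weakly $\ell$-cohesive coalition, where a winner counts as soon as one member approves it. We ask how much more can be promised under this collective measure. Give each of $n$ voters one unit of money, and let each of the $k$ seats cost $n/k$. We say that a committee satisfies \emph{Affordable Proportional Justified Representation} (APJR) if every coalition collectively approves at least as many winners as it could buy on its own. APJR is strictly stronger than FPJR, and we prove three limits.
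\begin{itemize}
\item \textbf{Existence.} APJR can always be satisfied, and the Monroe rule satisfies it when $k\mid n$. A pattern of approvals between a coalition and a candidate set $T$ can entitle the coalition to $|T|$ winners in all elections if and only if the coalition can pay for $T$.
\item \textbf{Compatibility.} Under Extended Justified Representation (EJR), the best worst-case approximation to APJR is $\Theta(\sqrt{k})$. If coalitions are charged $\lambda\in[1,2]$ times the price, then the best constant fraction of their claims that an EJR rule can guarantee is exactly $\lambda-1$. One polynomial-time rule attains both bounds.
\item \textbf{Computation.} Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule that satisfies Proportional Justified Representation approximates APJR within $k^{1/5-\varepsilon}$, for any fixed $\varepsilon>0$.
\end{itemize}
Thus, the guarantee of the Monroe rule can be raised far above FPJR, while EJR rules and (unless $\mathrm{P}=\mathrm{NP}$) efficient proportional rules must fall short of the new guarantee by polynomial factors.
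\end{abstract}

\section{Introduction}

In an approval-based committee election, $n$ voters name the candidates they find acceptable, and $k$ candidates are elected. Proportionality suggests that any $q=n/k$ like-minded voters should control one seat. The axioms of justified representation \citep{aziz17} make this precise by answering two questions: which coalitions have a claim, and when is a claim met?

\citet{kalayci25} organized these axioms by their answers. A claim may be met \emph{individually}, when some member approves enough winners, as in Extended and Full Justified Representation (EJR and FJR). It may also be met \emph{collectively}, when the union of the members' ballots contains enough winners, as in Proportional Justified Representation (PJR). They combined the collective measure with the weak cohesiveness condition of FJR and called the result Full Proportional Justified Representation (FPJR). They showed that FPJR follows from priceability and from perfect representation, and that the Monroe rule and its greedy variant satisfy it when $k\mid n$. Since the Method of Equal Shares satisfies FPJR and EJR, passing from PJR to FPJR costs neither efficiency nor individual representation.

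How much further can one go? Weak cohesiveness was designed for the individual measure, and it never entitles a coalition to more winners than its shortest ballot contains. Consider $t$ disjoint groups of $q$ voters, each supporting its own candidate. Together they could fill $t$ seats. Yet their union need not be more than weakly $1$-cohesive, and a single winner with one supporter in each group can meet all of their claims under FPJR.

We study the claim suggested by this example. Let $\alpha(S)$ be the largest number of candidates that a coalition $S$ can buy when each voter has one unit of money, each candidate costs $q$, and voters pay only for candidates they approve. \emph{Affordable Proportional Justified Representation} (APJR) asks that every $S$ collectively approve at least $\alpha(S)$ winners. A short exchange argument shows that this is always possible. Our main work is to show that APJR marks a boundary, and to measure how far from it the rules with other desirable properties must stay.

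One obstacle to such lower bounds is that the collective measure is generous. A winner counts in full for a coalition even if only one member approves it. In particular, APJR does not force a perfect representation when one exists. So it inherits neither the known conflict between perfect representation and EJR nor the NP-hardness of perfect representation \citep{sanchez17}. Our constructions use many small teams of voters, each short of a quota. A team can complete its quota with voters from any one of many cohesive blocks. The claims of the blocks use up enough seats that many teams remain unrepresented. These teams then all turn to the same block, and form a coalition with a large claim and few winners.

Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item APJR lies strictly between perfect representation and FPJR. It is always satisfiable, and the Monroe rule satisfies it when $k\mid n$ (Theorem~\ref{thm:monroe}).
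\item We bound every cohesiveness condition that is given by a pattern of approvals. A pattern on a candidate set $T$ supports a promise of $|T|$ winners exactly when the coalition can afford $T$. For integer quotas, no pattern supports more than twice the number of candidates that the coalition could buy at half price (Theorem~\ref{thm:patterns}).
\item Every EJR rule misses APJR by a factor $\Omega(\sqrt k)$ in some election. For claims computed at price $\lambda q$ with $1\le\lambda\le2$, no EJR rule guarantees a constant fraction above $\lambda-1$ (Theorem~\ref{thm:ejr-lower}). A polynomial-time completion of Equal Shares matches both bounds (Theorem~\ref{thm:ejr-upper}). So EJR is compatible with meeting these claims in full if and only if the price is at least doubled.
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule satisfies PJR and approximates APJR within $k^{1/5-\varepsilon}$ (Theorem~\ref{thm:hardness}). Here our bounds do not match: the best factor that we achieve efficiently is $1+\sqrt k$.
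\end{enumerate}

\subsection*{Related Work}

\subsubsection*{Collective Representation}

The closest axiom to APJR that we know is \emph{group resource proportionality} \citep{suzuki24}. It concerns fractional committees, and entitles a coalition to the largest amount of money that it can route to candidates it approves. Candidates may be bought in part, so integral committees cannot always satisfy it. APJR is its counterpart for whole candidates, and our existence proof is the integral version of an exchange argument of Suzuki and Vollen. Their axiom is achieved by one maximum flow and can be combined with EJR ex post. Our lower bounds show that, for whole candidates, both efficiency and compatibility with EJR are lost.

FPJR has been strengthened to the Droop quota by \citet{casey25}, and related to PJR+ \citep{brill23} by \citet{golz26}. \citet{dong26} characterize PJR+ and EJR+ as the strongest notions with certain axiomatic properties, whereas we ask which promises can be kept at all. \citet{chingoma26} study an axiom that asks the winners to represent groups of equal size. APJR makes no such demand on the winners.

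\subsubsection*{Affordability and the Core}

Affordable sets and their completions were studied by \citet{brill24}, building on priceability \citep{peters20}. Their description by Hall's condition appears in \citet{peters21} and \citet{cevallos21}. \citet{becker26} recently proved that a core-stable committee always exists and can be found in polynomial time. Core stability implies FJR and hence EJR, so all of our lower bounds apply to their algorithm.

\section{Preliminaries}

An election consists of a set $V$ of $n$ voters, a set $C$ of at least $k$ candidates, a ballot $A_v\subseteq C$ for each voter $v$, and the committee size $k$. A \emph{committee} is a set $W\subseteq C$ of size $k$, and a \emph{coalition} is a nonempty set of voters. The \emph{quota} is $q=n/k$. We write $N_c$ for the set of voters approving $c$, and $N(T)=\bigcup_{c\in T}N_c$. For a candidate set $W$ and a coalition $S$, let
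\[
W_S=W\cap\bigcup_{v\in S}A_v .
\]

\subsection{Proportionality Axioms}

Let $\ell\ge1$ be an integer. A coalition $S$ is \emph{$\ell$-cohesive} if $|S|\ge\ell q$ and its members have at least $\ell$ approved candidates in common. It is \emph{weakly $\ell$-cohesive} if there is a witness $T\subseteq C$ with $|S|\ge|T|q$ and $|A_v\cap T|\ge\ell$ for all $v\in S$. We use the following conditions on $W$.
\begin{itemize}
\item \textbf{PJR} \citep{sanchez17}: $|W_S|\ge\ell$ for every $\ell$-cohesive $S$.
\item \textbf{FPJR} \citep{kalayci25}: $|W_S|\ge\ell$ for every weakly $\ell$-cohesive $S$.
\item \textbf{EJR} \citep{aziz17}: every $\ell$-cohesive $S$ has a member $v$ with $|A_v\cap W|\ge\ell$. \textbf{FJR} \citep{peters21} asks the same for weakly $\ell$-cohesive $S$.
\item \textbf{Core stability} \citep{aziz17}: there are no coalition $S$ and set $T$ with $|S|\ge|T|q$ and $|A_v\cap T|>|A_v\cap W|$ for all $v\in S$.
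\end{itemize}
Each of these conditions is preserved when candidates are added to $W$ and $q$ is kept fixed.

A committee provides \emph{perfect representation} (PER) if the voters can be split into $k$ groups of size $q$, each unanimously approving a different winner. A committee is \emph{priceable} if, for some price $p>0$, voters with one unit of money each can pay for winners they approve so that every winner receives exactly $p$, and the supporters of each unelected candidate are left with at most $p$ in total. Necessarily $p\le q$. Every priceable committee satisfies FPJR \citep{kalayci25}.

\begin{definition}
A coalition $S$ \emph{can afford $T\subseteq C$ at price $p$} if its members, each spending at most one unit and only on candidates they approve, can pay exactly $p$ for every candidate in $T$. When no price is mentioned, it is $q$.
\end{definition}

By the max-flow min-cut theorem, $S$ can afford $T$ at price $p$ if and only if
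\begin{equation}\label{eq:hall}
|S\cap N(T')|\ge p\,|T'|\qquad\text{for all }T'\subseteq T .
\end{equation}
This can be tested in polynomial time. If $p$ is an integer, the payments can be taken to be integral, so each $c\in T$ is paid for by its own group of $p$ voters.

\subsection{Voting Rules}

Suppose that $k\mid n$. The \emph{Monroe score} of a committee is the largest number of voters who can be assigned to winners they approve, with at most $q$ voters per winner. The \emph{Monroe rule} \citep{monroe95} selects a committee of maximum score. \emph{Greedy Monroe} repeatedly elects a candidate with the most unassigned supporters and assigns $q$ voters to it, using supporters first.

About the \emph{Method of Equal Shares}, we need only the following result of \citet{peters20}: for all $n$ and $k$, it computes in polynomial time a set of at most $k$ candidates that satisfies EJR and that $V$ can afford.

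\section{Affordable Proportional Justified Representation}

\begin{definition}[APJR]
For $\lambda>0$, let $\alpha_\lambda(S)$ be the largest size of a set that $S$ can afford at price $\lambda q$, and let $\alpha=\alpha_1$. A committee $W$ satisfies \emph{$\gamma$-APJR} if $\alpha(S)\le\gamma\,|W_S|$ for every coalition $S$. It satisfies \emph{APJR} if this holds with $\gamma=1$.
\end{definition}

We first check that these claims include those of FPJR. The argument is a budgeted form of the averaging lemma of \citet{kalayci25}.

\begin{lemma}\label{lem:weak}
If $S$ is weakly $\ell$-cohesive, then $\alpha(S)\ge\ell$.
\end{lemma}

\begin{proof}
Let $T$ be a witness, and suppose that $S$ has paid for a set $T'\subseteq T$ with $|T'|<\ell$. Its members have at least $|T\setminus T'|\,q$ left, and each of them approves some candidate in $T\setminus T'$. Hence the supporters in $S$ of some $c\in T\setminus T'$ have at least $q$ left, and can buy $c$. Repeat until $|T'|=\ell$.
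\end{proof}

\subsection{Axiomatic Properties}

If $W$ provides PER, then every coalition satisfies $|W_S|\ge|S|/q\ge\alpha(S)$. Together with Lemma~\ref{lem:weak}, this gives
\[
\text{PER}\ \Longrightarrow\ \text{APJR}\ \Longrightarrow\ \text{FPJR}\ \Longrightarrow\ \text{PJR}.
\]
The next example shows that the first two implications are strict.

\begin{example}
Let $n=8$ and $k=4$, so $q=2$. There are six candidates, whose supporters form two paths:
\begin{align*}
N_{c_1}&=\{v_1,v_2\}, & N_{c_2}&=\{v_2,v_3\}, & N_{c_3}&=\{v_3,v_4\},\\
N_{c_4}&=\{v_5,v_6\}, & N_{c_5}&=\{v_6,v_7\}, & N_{c_6}&=\{v_7,v_8\}.
\end{align*}
The committee $\{c_2,c_4,c_5,c_6\}$ is priceable at price $4/3$, so it satisfies FPJR. It is also core-stable, and Greedy Monroe can select it. It violates APJR, because $\{v_1,\dots,v_4\}$ can afford $\{c_1,c_3\}$ and approves only one winner.

The committee $\{c_1,c_2,c_4,c_5\}$ satisfies APJR. It does not provide PER, although $\{c_1,c_3,c_4,c_6\}$ does.
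\end{example}

Priceability does imply an approximate form of APJR. Section~\ref{sec:ejr} shows that the factor is tight up to a constant.

\begin{proposition}\label{prop:price}
If $W$ is a priceable committee, then $\alpha(S)\le|W_S|+\sqrt{k|W_S|}$ for every coalition $S$. In particular, $W$ satisfies $(1+\sqrt k)$-APJR.
\end{proposition}

\begin{proof}
Fix payments for $W$ with price $p\le q$. Let $w=|W_S|$, and suppose that $S$ can afford a set $T$ of size $t>w$. Since $T\cap W\subseteq W_S$, the set $T'=T\setminus W$ has size $t'\ge t-w$.

The voters in $S$ spend at most $wp$ on $W$. By \eqref{eq:hall}, the supporters of $T'$ therefore have at least $qt'-wp$ left. By priceability, they have at most $pt'$ left. Hence
\[
(q-p)(t-w)\le(q-p)t'\le wp .
\]
The whole electorate has $k(q-p)$ left, and $S$ alone has at least $qt-wp\ge p(t-w)$ left. Thus
\[
p(t-w)^2\le k(q-p)(t-w)\le kwp ,
\]
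which is the first claim. The second follows because $\sqrt w\le w$ for integers $w\ge0$.
\end{proof}

\subsection{The Monroe Rule Satisfies APJR}

\begin{theorem}\label{thm:monroe}
Every election has a committee satisfying APJR. When $k\mid n$, every committee selected by the Monroe rule satisfies APJR.
\end{theorem}

\begin{proof}
Let $U$ be a largest set that $V$ can afford, so $|U|\le k$. Suppose that $S$ can afford $T$. The set $U\setminus U_S$ is disjoint from $T$, and it is paid for by voters outside $S$. Hence $V$ can afford $(U\setminus U_S)\cup T$, and so $|T|\le|U_S|$. Every committee containing $U$ therefore satisfies APJR.

Now let $k\mid n$, and fix a Monroe committee $W$ with an optimal assignment. Suppose that $S$ can afford a set $T$ of size $t>|W_S|$, and note that $t\le k$. Take any set $D$ of size $t$ with $W_S\subseteq D\subseteq W$, and consider the committee $(W\setminus D)\cup T$. No member of $S$ is assigned to a winner in $W\setminus D$. We may thus keep the assignments to $W\setminus D$ and assign $q$ members of $S$ to each candidate in $T$. The score cannot increase, so every winner in $D$ originally had $q$ voters assigned to it.

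Because $t>|W_S|$, every winner belongs to some such set $D$. Hence all $n=kq$ voters are assigned to winners they approve. The members of $S$ are then assigned to $W_S$, which gives $tq\le|S|\le|W_S|\,q$, a contradiction.
\end{proof}

\subsection{Which Promises Can Be Kept?}

To compare APJR with other possible notions of cohesiveness, we describe such notions by the approvals they require.

\begin{definition}
A \emph{pattern} $\Gamma$ is a bipartite graph between a nonempty voter set $S_0$ and a candidate set $T_0$, together with a rational quota $q>0$. A coalition $S$ in an election with quota $q$ \emph{matches} $\Gamma$ if there are a bijection $S_0\to S$ and an injection $T_0\to C$ that map every edge to an approval. Further approvals are allowed.

The \emph{value} $g(\Gamma)$ is the largest integer $g$ such that every election with quota $q$ has a committee $W$ with $|W_S|\ge g$ for all coalitions $S$ matching $\Gamma$.
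\end{definition}

For example, FPJR promises $\ell$ winners for each pattern in which $|S_0|\ge q|T_0|$ and all voters have degree at least $\ell$. We write $\alpha_\lambda(\Gamma)$ for $\alpha_\lambda(S_0)$, computed within the pattern.

\begin{theorem}\label{thm:patterns}
Every pattern $\Gamma$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $g(\Gamma)\ge\alpha(\Gamma)$.
\item $g(\Gamma)\ge|T_0|$ if and only if $S_0$ can afford $T_0$.
\item If $q$ is an integer, then $g(\Gamma)\le2\alpha_{1/2}(\Gamma)$.
\end{enumerate}
\end{theorem}

The upper bounds hold even for a committee that serves the single pattern $\Gamma$ and ignores all other claims. Both come from one construction.

\begin{lemma}\label{lem:obstruction}
Let $O\subseteq T_0$ and $Y\subseteq S_0$, and let $0\le r<q$. If every candidate in $T_0\setminus O$ has at most $r$ neighbors outside $Y$, then
\[
g(\Gamma)\le|O|+\left\lfloor\frac{|Y|}{q-r}\right\rfloor .
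\]
\end{lemma}

\begin{proof}
Let $X=S_0\setminus Y$, and take a large $k$ for which $qk$ is an integer. Set $B=\lfloor((q-r)k-|X|)/|Y|\rfloor$ if $Y\ne\emptyset$, and $B=k+1$ otherwise. The voters are $B$ copies $Y_1,\dots,Y_B$ of $Y$ and a pool of $qk-B|Y|\ge rk+|X|$ further voters. The quota is thus $q$.

There are $|O|$ candidates approved by everybody and $k$ candidates approved by nobody. In addition, for each $i\le B$, each injection $f$ from $X$ into the pool, and each $c\in T_0\setminus O$, there is a candidate of \emph{type} $i$. Its supporters are the copies in $Y_i$ of the neighbors of $c$ in $Y$, and the images under $f$ of the neighbors of $c$ in $X$.

Let $W$ be any committee. At most $rk$ pool voters approve a winner that has a type, so some injection $f$ avoids all of them. For some $i$, there are at most $\lfloor k/B\rfloor$ winners of type $i$. The coalition $S=Y_i\cup f(X)$ matches $\Gamma$, and $|W_S|\le|O|+\lfloor k/B\rfloor$.

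If $Y=\emptyset$, then $\lfloor k/B\rfloor=0$. Otherwise, $k/B$ tends to $|Y|/(q-r)$, so $\lfloor k/B\rfloor\le\lfloor|Y|/(q-r)\rfloor$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
A coalition $S$ matching $\Gamma$ has $\alpha(S)\ge\alpha(\Gamma)$. So Theorem~\ref{thm:monroe} gives (i), and with it one direction of (ii).

If $S_0$ cannot afford $T_0$, then by \eqref{eq:hall} some $T'\subseteq T_0$ has $|N(T')|<q|T'|$. Lemma~\ref{lem:obstruction} with $O=T_0\setminus T'$, $Y=N(T')$, and $r=0$ gives $g(\Gamma)<|T_0|$.

For (iii), let $s=\lceil q/2\rceil$. For as long as possible, choose a new candidate together with $s$ of its neighbors that have not been used before. Let $O$ and $Y$ be the chosen candidates and voters. Then $|O|\le\alpha_{1/2}(\Gamma)$ and $|Y|=s|O|$, and the lemma applies with $r=s-1$. Since $s\le q-r$, it gives $g(\Gamma)\le2|O|$.
\end{proof}

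\section{Collective Representation under EJR}\label{sec:ejr}

FJR implies FPJR, so FPJR never conflicts with individual representation. This section measures the conflict for APJR.

\begin{theorem}\label{thm:ejr-lower}
The following hold even for elections with $k\mid n$.
\begin{enumerate}[label=(\roman*)]
\item For every $k\ge120$, there is an election in which no committee satisfies both EJR and $(\sqrt k/16)$-APJR.
\item For all $\lambda\in[1,2]$ and $\varepsilon>0$, there is an election in which every EJR committee $W$ has a coalition $S$ with $|W_S|<(\lambda-1+\varepsilon)\,\alpha_\lambda(S)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ejr-upper}
There is a polynomial-time rule whose output $W$ satisfies EJR, FPJR, and $(1+\sqrt k)$-APJR, as well as
\[
|W_S|\ge(\lambda-1)\,\alpha_\lambda(S)\qquad\text{for all coalitions $S$ and all }\lambda\in[1,2].
\]
If at least $k$ candidates have a supporter, then $W$ is also priceable.
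\end{theorem}

\subsection{The Lower Bound}

We use the following family of elections here and in Section~\ref{sec:hardness}.

\begin{construction}\label{con:main}
The parameters are positive integers $q,a,b,L,B,M$ with $a<q$ and $q\mid aM$, and a nonempty family $\cP$ of $b$-element subsets of a set $H$ of size $Lq$.
\begin{enumerate}
\item The voters form $B$ \emph{blocks} $H_1,\dots,H_B$, each a copy of $H$, and $M$ \emph{teams} of $a$ voters each.
\item Each block has $L$ \emph{block candidates}, approved by exactly the voters of that block.
\item For each team, each block $H_i$, and each $P\in\cP$, there is a \emph{mixed candidate} of block $i$. It is approved by exactly the team and the copy of $P$ in $H_i$.
\item The committee size is $k=BL+aM/q$, so the quota is $q$.
\end{enumerate}
\end{construction}

Given a committee $W$, let $x_i$ and $y_i$ be the numbers of mixed winners and block winners of block $i$. Then $\sum_i(x_i+y_i)=k$. A team is \emph{idle} if its voters approve no winner. At least $M-\sum_ix_i$ teams are idle.

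\begin{lemma}\label{lem:idle}
Suppose that $t\ge1$ teams are idle and that $P_1,\dots,P_t\in\cP$ are pairwise disjoint. Let $S$ consist of these teams and the copies of $P_1,\dots,P_t$ in $H_i$. Then $\alpha_\lambda(S)\ge t$ whenever $\lambda q\le a+b$, and $|W_S|\le x_i+y_i$. If no voter in $S$ approves a mixed winner, then $|W_S|\le y_i$.
\end{lemma}

\begin{proof}
The \mbox{$j$-th} team and the copy of $P_j$ together pay for their mixed candidate. The idle teams approve no winner, and voters in $H_i$ approve only candidates of block $i$.
\end{proof}

To represent all teams, a committee must take seats away from the blocks. Under EJR, taking $d$ seats from a block requires a number of mixed winners that is quadratic in $d$. We show this by the level-by-level count that \citet{sanchez17} use to bound average satisfaction.

\begin{lemma}\label{lem:ejr}
Let $q\ge2$, $b\ge1$, and $u>10b$ be integers. Put $t=(u-10b)q$, and let $B\ge t/(5b)$ be an integer. Apply Construction~\ref{con:main} with $a=q-1$, $L=bu$, $M=10bqB$, and a partition $\cP$ of $H$ into $uq$ sets of size $b$. Then every EJR committee $W$ has a coalition $S$ such that $|W_S|\le bu$, and $\alpha_\lambda(S)\ge t$ whenever $\lambda q\le q-1+b$.
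\end{lemma}

\begin{proof}
Let $d_i=L-y_i\ge0$, and fix $j\in\{1,\dots,d_i\}$. Consider the voters in $H_i$ who approve fewer than $j$ mixed winners. Each of them approves fewer than $y_i+j$ winners, and they have $L\ge y_i+j$ candidates in common. By EJR, there are fewer than $(y_i+j)q$ such voters. So at least $(d_i-j)q$ voters in $H_i$ approve $j$ or more mixed winners. Summing over $j$ gives
\[
b\,x_i\ \ge\ \sum_{j=1}^{d_i}(d_i-j)\,q\ =\ \frac{q\,d_i(d_i-1)}{2}.
\]
Let $\bar x$ and $\bar d$ be the averages of $x_i$ and $d_i$ over all blocks. Convexity and the equation $\sum_i(x_i+y_i)=k$ give, respectively,
\[
\bar d(\bar d-1)\le\frac{2b\,\bar x}{q}\qquad\text{and}\qquad\bar x=10b(q-1)+\bar d .
\]
If $\bar d\ge5b$, then the equation gives $\bar x<2q\bar d$, and the inequality gives $\bar d<4b+1\le5b$, a contradiction. Hence $\bar d<5b$, and so $\bar x<10bq-5b$.

It follows that at least $M-B\bar x>5bB\ge t$ teams are idle. Moreover, some block has $x_i<10bq$. Each mixed winner of this block is approved in only one of its $uq$ parts. So at least $t$ parts contain no voter who approves a mixed winner. Lemma~\ref{lem:idle}, applied to these parts, gives $S$ with $|W_S|\le y_i\le L=bu$.
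\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ejr-lower}]
For (i), let $q\ge2$ be the largest integer with $20q(q+1)\le k$. Lemma~\ref{lem:ejr} with $b=1$, $u=20$, and $B=2q$ gives an election with $20q(q+1)$ seats and $t=10q$. For each missing seat, add one new candidate and $q$ new voters who approve only this candidate. The quota is unchanged. EJR forces the election of all new candidates, and the other winners form an EJR committee of the original election. Thus some coalition has $\alpha(S)\ge10q$ and $|W_S|\le20$. Finally, $k<20(q+1)(q+2)\le60q^2$, so $20\sqrt k/16<10q$.

For (ii), let $b=\lceil(\lambda-1)q\rceil+1$, so that $q-1+b\ge\lambda q$. Lemma~\ref{lem:ejr} gives a coalition with
\[
\frac{|W_S|}{\alpha_\lambda(S)}\le\frac{bu}{(u-10b)q}\le\Bigl(\lambda-1+\frac2q\Bigr)\frac{u}{u-10b}.
\]
This is less than $\lambda-1+\varepsilon$ if we first choose $q$, and then $u$, sufficiently large.
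\end{proof}

\subsection{A Matching Rule}

The rule extends the output of Equal Shares until no further candidate is affordable, even if all earlier payments may be rearranged. Rearranging payments in this way is familiar from maximin support methods; see \citet{cevallos21}.

\begin{lemma}\label{lem:maximal}
Let $U$ be inclusion-maximal among the sets that $V$ can afford. Then $|U_S|\ge(\lambda-1)\,\alpha_\lambda(S)$ for every coalition $S$ and every $\lambda\in[1,2]$.
\end{lemma}

\begin{proof}
Fix payments for $U$ at price $q$, and suppose that $S$ can afford $T$ at price $\lambda q$. For each $c\in T\setminus U$, the set $U\cup\{c\}$ violates \eqref{eq:hall} for the coalition $V$ at price $q$, and the violating subset must contain $c$. So there is a set $X_c\subseteq U$ with
\[
|N(X_c\cup\{c\})|<q\,(|X_c|+1).
\]
Let $X$ be the union of the sets $X_c$, and let $r_v$ be the part of voter $v$'s budget that is not spent on $X$. The voters in $N(X_c\cup\{c\})$ pay $q|X_c|$ for $X_c$, so their values $r_v$ sum to less than $q$.

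Define $T'=(T\setminus U)\cup(T\cap X)$. Every $d\in T'$ belongs to one of the sets $X_c\cup\{c\}$, and hence $\sum_{v\in N_d}r_v<q$. On the other hand, $S\cap N(T')$ contains at least $\lambda q|T'|$ voters, and they spend at most $q|X\cap U_S|$ on $X$. Therefore,
\[
\lambda q|T'|-q|X\cap U_S|\ \le\sum_{v\in S\cap N(T')}r_v\ \le\ q|T'| ,
\]
that is, $|X\cap U_S|\ge(\lambda-1)|T'|$. The remaining candidates $T\setminus T'$ all lie in $U_S\setminus X$. Since $\lambda\le2$, we conclude that
\[
|U_S|\ge(\lambda-1)|T'|+|T\setminus T'|\ge(\lambda-1)|T| . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ejr-upper}]
If fewer than $k$ candidates have a supporter, elect all of them and fill the committee arbitrarily. All the claimed guarantees then hold. Otherwise, proceed in three steps.
\begin{enumerate}
\item Let $U$ be the output of Equal Shares.
\item Go through the other candidates once, and add $c$ to $U$ whenever $V$ can afford $U\cup\{c\}$. Then fix payments for $U$ at price $q$.
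\item Raise all budgets at the same rate. Whenever the supporters of an unelected candidate hold $q$ in total, they spend it to elect that candidate. Stop when there are $k$ winners.
\end{enumerate}
Step 2 uses polynomially many flow computations. Step 3 is the Phragm\'en completion of \citet{peters20}, and also takes polynomial time.

The output $W$ contains the output of Equal Shares, so it satisfies EJR. Subsets of affordable sets are affordable, so $U$ is inclusion-maximal after Step 2. Lemma~\ref{lem:maximal} then gives the bound for every $\lambda\in[1,2]$.

By maximality, the supporters of each unelected candidate hold less than $q$ at the start of Step 3. They never hold more than $q$ afterwards. Dividing all amounts by the final common budget shows that $W$ is priceable. Hence $W$ satisfies FPJR, and it satisfies $(1+\sqrt k)$-APJR by Proposition~\ref{prop:price}.
\end{proof}

\begin{corollary}
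Let $\lambda\ge1$. Every election has an EJR committee with $|W_S|\ge\alpha_\lambda(S)$ for all $S$ if and only if $\lambda\ge2$.
\end{corollary}

The rule is priceable on the elections of Theorem~\ref{thm:ejr-lower}(i), so the factor in Proposition~\ref{prop:price} is tight up to a constant. Also, Step 1 may be replaced by any affordable set. \citet{baychkov26} reports a result of Aziz and Vollen that an affordable core-stable set always exists. Given that result, the same bounds are tight for FJR and for the core.

\section{Hardness}\label{sec:hardness}

We now drop EJR and ask only for efficiency. Any strengthening of FPJR implies PJR, and we assume nothing more about the rule.

\begin{theorem}\label{thm:hardness}
Fix $\varepsilon\in(0,1/5)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a committee that satisfies both PJR and $k^{1/5-\varepsilon}$-APJR, even when $k\mid n$. In particular, no polynomial-time rule satisfies APJR unless $\mathrm{P}=\mathrm{NP}$.
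\end{theorem}

We reduce from \textsc{Independent Set} and use two known facts.
\begin{itemize}
\item For every $\delta>0$, it is NP-hard to approximate a maximum independent set in a graph with $\nu$ vertices within a factor $\nu^{1-\delta}$ \citep{zuckerman07}.
\item In a graph with $\nu\ge1$ vertices and $e$ edges, the minimum-degree greedy algorithm finds an independent set of size at least $\nu^2/(\nu+2e)$ \citep[see][]{halldorsson97}.
\end{itemize}

Under PJR, a block can give up seats in proportion to the number of its voters who approve mixed winners. So a committee can represent nearly all teams if its mixed winners use nearly disjoint sets from $\cP$. We choose $\cP$ so that finding such sets reveals a large independent set.

\subsection{The Reduction}

Let $G$ be a graph with $z^3$ vertices, where $z\ge2$ is an integer, and let $\rho\le z$ be a positive integer. Apply Construction~\ref{con:main} with
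\[
q=z^4,\qquad b=z^3,\qquad a=q-b,\qquad L=z^2,\qquad B=z^3,\qquad M=16\rho z^2B .
\]
The family $\cP$ has one set $P_v$ for each vertex $v$. For each edge of $G$, put one new element into the sets of both endpoints. Then fill each $P_v$ up to size $b$ with private elements. This uses at most $z^6=Lq$ elements, as required. If $U$ is a vertex set spanning $e(U)$ edges, then
\begin{equation}\label{eq:union}
\Bigl|\bigcup_{v\in U}P_v\Bigr|=b|U|-e(U).
\end{equation}
The election has size polynomial in $z$, and
\begin{equation}\label{eq:k}
k=B\bigl(z^2+16\rho z(z-1)\bigr)\le17\rho z^2B=17\rho z^5 .
\end{equation}
Given a committee, let $U_i$ be the set of vertices $v$ such that some mixed winner of block $i$ uses $P_v$.

\begin{lemma}\label{lem:dichotomy}
Let $W$ satisfy PJR. Either the greedy algorithm finds an independent set of size greater than $\rho^2$ in some induced subgraph $G[U_i]$, or at least $B$ teams are idle.
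\end{lemma}

\begin{proof}
Define the \emph{overlap} of block $i$ as
\[
\omega_i=b\,(x_i-|U_i|)+e(U_i)\ge0 .
\]
By \eqref{eq:union}, exactly $h_i=Lq-bx_i+\omega_i$ voters in $H_i$ approve no mixed winner. These voters have $L\ge h_i/q$ candidates in common, and the only winners they approve are the $y_i$ block winners. So PJR gives $y_i\ge\lfloor h_i/q\rfloor>h_i/q-1$. Summing over the blocks,
\[
BL+\frac aq\,M=\sum_i(x_i+y_i)>BL+\frac aq\sum_ix_i+\frac1q\sum_i\omega_i-B .
\]
Equivalently,
\begin{equation}\label{eq:idle}
\frac aq\Bigl(M-\sum_ix_i\Bigr)>\frac1q\sum_i\omega_i-B .
\end{equation}

Suppose that the greedy algorithm finds at most $\rho^2$ vertices in every $G[U_i]$. Then
\[
e(U_i)\ge\frac{|U_i|}{2}\Bigl(\frac{|U_i|}{\rho^2}-1\Bigr)\qquad\text{for all }i .
\]
Call block $i$ \emph{heavy} if $x_i\ge8\rho z^2$. We claim that every heavy block has $\omega_i\ge x_iz^2/(2\rho)$. If $|U_i|<x_i/2$, then $\omega_i\ge bx_i/2$, which suffices. Otherwise, $|U_i|/\rho^2\ge4z^2/\rho\ge2$. Hence $|U_i|/\rho^2-1\ge2z^2/\rho$, and
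\[
\omega_i\ge e(U_i)\ge\frac{x_i}{4}\cdot\frac{2z^2}{\rho}=\frac{x_iz^2}{2\rho}.
\]

If $\sum_ix_i\le3M/4$, then at least $M/4\ge B$ teams are idle. Otherwise, note that the blocks that are not heavy have at most $8\rho z^2B=M/2$ mixed winners in total. The heavy blocks thus have more than $M/4=4\rho z^2B$ mixed winners, and
\[
\sum_i\omega_i>4\rho z^2B\cdot\frac{z^2}{2\rho}=2qB .
\]
Since $0<a/q<1$, Inequality~\eqref{eq:idle} gives $M-\sum_ix_i>B$. So more than $B$ teams are idle.
\end{proof}

\subsection{Efficient PJR Rules Are Far from APJR}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Suppose that such an algorithm exists. By decreasing $\varepsilon$, we may take it to be rational. Consider a graph with $\nu$ vertices and independence number $\mathrm{OPT}$. We may assume that $\nu$ exceeds any given constant. Let $z=\lceil\nu^{1/3}\rceil$, and add vertices adjacent to all others until there are $z^3\le8\nu$ vertices. This creates no new independent set of size at least two.

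Set $\rho=\lceil z^\varepsilon\rceil\le2z^\varepsilon$, build the election above, and let $W$ be the output of the algorithm. Run the greedy algorithm on every $G[U_i]$. If it finds an independent set of size greater than $\rho^2\ge z^{2\varepsilon}$, return this set. It is within a factor $z^{3-2\varepsilon}$ of $\mathrm{OPT}$.

Otherwise, by Lemma~\ref{lem:dichotomy}, at least $B=z^3\ge\mathrm{OPT}$ teams are idle. By \eqref{eq:k}, some block has $x_i+y_i\le17\rho z^2$. The sets $P_v$ for $v$ in a maximum independent set are pairwise disjoint, and $a+b=q$. So Lemma~\ref{lem:idle} gives a coalition with $\alpha(S)\ge\mathrm{OPT}$ and $|W_S|\le17\rho z^2$. As $W$ satisfies $k^{1/5-\varepsilon}$-APJR,
\[
\mathrm{OPT}\le17\rho z^2\,(17\rho z^5)^{1/5-\varepsilon}\le(17\rho)^{6/5}z^{3-5\varepsilon}\le70\,z^{3-19\varepsilon/5}\le z^{3-2\varepsilon}
\]
for large $z$. In this case, return a single vertex of the original graph.

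In both cases, the result is within a factor $z^{3-2\varepsilon}\le(8\nu)^{1-2\varepsilon/3}$ of $\mathrm{OPT}$. This is at most $\nu^{1-\varepsilon/2}$ for large $\nu$, which implies $\mathrm{P}=\mathrm{NP}$. The last assertion of the theorem follows because APJR implies both required properties.
\end{proof}

\section{Conclusion}

When $k\mid n$, FPJR is satisfied alike by the Monroe rule, Greedy Monroe, and Equal Shares. Stronger collective claims separate these rules. The Monroe rule gives every coalition as many winners as it can afford. EJR rules lose a factor of order $\sqrt k$, and can meet all claims in full exactly when the price is at least doubled. Efficient PJR rules lose a polynomial factor unless $\mathrm{P}=\mathrm{NP}$.

Three questions remain. First, the best exponent for efficient PJR rules lies between $1/5$ and $1/2$, and we do not know its value. Second, our reduction uses exact PJR. It does not settle how well APJR can be approximated by rules that may violate PJR. Third, Theorem~\ref{thm:patterns} determines when a pattern supports a promise of $|T_0|$ winners, but otherwise only places its value between $\alpha(\Gamma)$ and, for integer quotas, $2\alpha_{1/2}(\Gamma)$. It would be interesting to determine the value of every pattern.

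\end{document}
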